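\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage[title]{appendix}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\tx}{\widetilde{\mathbf{x}}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Doubly-Stochastic Normalization of the Gaussian Kernel\\ is Minimax Optimal under Heteroskedastic Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Landa, Coifman, and Kluger showed that the doubly-stochastic Gaussian affinity matrix of a fixed number of noisy points in $\R^m$ approaches the noiseless matrix at rate $m^{-1/2}$. They asked how the error depends on the number of points $n$ and on the noise covariances. We answer this question for arbitrary points in the unit ball. For independent sub-Gaussian noise with variance proxy $\mathcal{O}(1/m)$ and kernel width $\eps\leq 1$, the worst-case Frobenius error has the exact order $\min\{\sqrt{n},e^{1/\eps}\}/(\eps\sqrt{m})$, and no estimator does better. This holds for every $n\geq 4$ once $m$ exceeds a constant multiple of $\eps^{-4}$. The upper bound is a special case of an inequality with universal constants that is explicit in the covariances and adapts to the covering numbers of the data, with no assumption on how the points were sampled. We also find the exact range of the original hypotheses, which control only second moments. They guarantee the rate $m^{-1/2}$ if and only if $n=\mathcal{O}(\sqrt{m})$, and convergence if and only if $n=o(\sqrt{m}\log m)$.
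\end{abstract}

\section{Introduction}
\subsection{The doubly-stochastic normalization}
Graph-based methods for clustering and manifold learning start from a matrix of pairwise affinities. For points $\x_1,\ldots,\x_n\in\R^m$, $n\geq 3$, and a kernel width $\eps>0$, let $K_{i,j}=\exp(-\Vert\x_i-\x_j\Vert^2/\eps)$ for $i\neq j$, and let $K_{i,i}=0$. The \textit{doubly-stochastic normalization} of $K$ is
\begin{equation}
W=\diag(\mathbf{d})\,K\,\diag(\mathbf{d}),\qquad W\mathbf{1}=\mathbf{1},\qquad \mathbf{d}=[d_1,\ldots,d_n]>0. \label{eq:W}
\end{equation}
It is well defined by the following known result.

\begin{lem}[{Existence and uniqueness~\cite[Lemma 1]{LCK}}]\label{lem:unique}
If $n\geq 3$ and a symmetric $n\times n$ matrix $A$ vanishes on its diagonal and is positive elsewhere, then exactly one positive vector $\mathbf{d}$ makes $\diag(\mathbf{d})A\diag(\mathbf{d})$ doubly-stochastic.
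\end{lem}

The scaling factors absorb the norms of the points. Indeed, with $u_i=d_ie^{-\Vert\x_i\Vert^2/\eps}$,
\begin{equation}
W_{i,j}=u_iH_{i,j}u_j,\qquad H_{i,j}=e^{2\langle\x_i,\x_j\rangle/\eps}\quad(i\neq j),\qquad H_{i,i}=0. \label{eq:H}
\end{equation}
Thus $W$ is a function of the inner products between distinct points. As observed in~\cite{LCK}, this is what makes it insensitive to noise whose magnitude varies across the data.

\subsection{Robustness to noise}
Throughout, the points are deterministic and satisfy $\Vert\x_i\Vert\leq 1$. We observe $\tx_i=\x_i+\eta_i$, and $\tW$ denotes the matrix~\eqref{eq:W} computed from $\tx_1,\ldots,\tx_n$. Given positive semidefinite matrices $\Sigma_1,\ldots,\Sigma_n$, we consider a finite-variance model and a sub-Gaussian model:
\begin{itemize}
\item[(FV)] The $\eta_i$ are pairwise independent, $\E\eta_i=\mathbf{0}$, and $\E[\eta_i\eta_i^T]\preceq\Sigma_i$.
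\item[(SG)] The $\eta_i$ are independent, and $\E e^{\langle\mathbf{v},\eta_i\rangle}\leq e^{\mathbf{v}^T\Sigma_i\mathbf{v}/2}$ for all $\mathbf{v}\in\R^m$.
\end{itemize}
The second implies the first. The main theorem of Landa, Coifman, and Kluger~\cite{LCK} states that if (FV) holds with $\Vert\Sigma_i\Vert_2\leq C_\eta/m$, and $n$ and $\eps$ are fixed, then
\begin{equation}
\Vert\tW-W\Vert_F=\mathcal{O}_p(m^{-1/2}). \label{eq:LCK}
\end{equation}
The hidden constant comes from a compactness argument. The authors pose the problem of making the dependence on $n$ and $\{\Sigma_i\}$ explicit, and single out the case where $n$ is proportional to $m$.

The closest later result is due to Landa and Cheng~\cite[Theorem 2.1]{LC}. They assume that the points are sampled independently from a positive density on a fixed compact manifold, that the noise has sub-Gaussian norm at most $E=\mathcal{O}(m^{-1/4}/\sqrt{\log m})$, and that $n$ is at most polynomial in $m$. For large $n$ and $m$, they show that the entries of $\tW$ agree with a population kernel up to a relative error
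\begin{equation}
C(\eps)\max\big\{E\sqrt{\log m},\;E^2\sqrt{m\log m},\;\sqrt{\log n/n}\big\}, \label{eq:LC}
\end{equation}
where $C(\eps)$ is unspecified and depends also on the manifold and the density. Cheng and Landa~\cite{CL} let $\eps\to0$ for manifold data with outlier noise, and bound the error of an approximately scaled graph Laplacian acting on a smooth function. Li, Kluger, and Landa~\cite{LKL} recover the clean distances by optimal assignment when the data has low-dimensional geometry.

A related literature concerns the stability of matrix scaling itself. Random matrices with independent entries are treated in~\cite{Landa,DLP}, and perturbations of the cost in entropic optimal transport are treated in~\cite{EN,Keriven,DLP}. To our knowledge, none of these works determines the order of $\Vert\tW-W\Vert_F$ jointly in $n$, $m$, and $\eps$, or compares $\tW$ with the best possible estimator of $W$.

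\subsection{Contributions}
Our main contribution is Theorem~\ref{thm:main}, which bounds $\Vert\tW-W\Vert_F$ under (SG) for every point set, with universal constants. In contrast to~\eqref{eq:LC}, it needs no manifold or sampling density, places no upper limit on $n$, has no logarithmic loss, and is explicit in $\eps$. It concerns the Frobenius norm, as does~\eqref{eq:LCK}, and does not imply the entrywise statement~\eqref{eq:LC}.

The bound is sharp in two senses. In the worst case over point sets, no estimator improves on it (Theorem~\ref{thm:minimax} and Corollary~\ref{cor:minimax}). Moreover, under isotropic Gaussian noise of constant magnitude, it gives the true order of the error of $\tW$ for each dataset without isolated points (Proposition~\ref{prop:instance}). Last, Theorem~\ref{thm:FV} extends~\eqref{eq:LCK}, under its own hypotheses, to the largest possible range of $n$. It shows that a tail condition such as (SG) cannot be dispensed with when $n$ is proportional to $m$. Section~\ref{sec:examples} applies the results to the two examples of~\cite{LCK}, and the proofs are in the appendices.

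\section{Main results}
The letters $c$ and $C$ denote positive universal constants that may change between occurrences. Unless stated otherwise, $\lesssim$, $\gtrsim$, and $\asymp$ hide universal constants. Define
\begin{equation}
\nu=\max_i\sqrt{\Vert\Sigma_i\Vert_2+\Vert\Sigma_i\Vert_F^2},\qquad \delta=\frac{\nu}{\eps},\qquad \eps_0=\min\{\eps,1\},\qquad L=1+\min\Big\{\log n,\frac1\eps\Big\}.
\end{equation}
If $\Vert\Sigma_i\Vert_2\leq C_\eta/m$, then $\nu^2\leq(C_\eta+C_\eta^2)/m$.

The number $d_i^2$ is the weight that the scaling~\eqref{eq:W} would give to a self-loop at $\x_i$. When all rows of $K$ have the same sum, $d_i^2$ is the reciprocal of that sum. We call $\x_i$ \textit{isolated} if $d_i^2>1/8$, and define the \textit{effective size} of the clean dataset as
\begin{equation}
N=\Vert W\Vert_F^2+\#\{i:\ d_i^2>1/8\}.
\end{equation}

\begin{thm}[Error bound for any number of points]\label{thm:main}
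There are universal constants $c_0,C>0$ with the following property. Suppose that (SG) holds, $t\geq1$, and
\begin{equation}
(L+t)\,\nu\leq c_0\,\eps_0. \label{eq:cond}
\end{equation}
Then, with probability at least $1-e^{-t}$,
\begin{equation}
\Vert\tW-W\Vert_F\leq C\sqrt{tN}\,\delta. \label{eq:main}
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:main}. Since $L\leq1+1/\eps$, condition~\eqref{eq:cond} can be met for all $n$ at once. If no point is isolated, then~\eqref{eq:main} bounds the relative error $\Vert\tW-W\Vert_F/\Vert W\Vert_F$ by $C\sqrt{t}\,\delta$. In general, $N$ is controlled by the following proposition, which is proved in Appendix~\ref{app:size}.

\begin{prop}[Effective size]\label{prop:size}
If $\x_1,\ldots,\x_n$ are covered by $M$ closed balls of radius $r\geq0$, then $N\leq27Me^{2r^2/\eps}$. In particular, $N\leq27\min\{n,e^{2/\eps}\}$.
\end{prop}

Covering numbers at a single scale were used by Stromme~\cite{Stromme} to bound the sampling error of entropic optimal transport. The scale there is $\eps$, for general Lipschitz costs. Here the positive definiteness of the Gaussian kernel lets us take $r=\sqrt{\eps}$.

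We next explain the idea behind Theorem~\ref{thm:main}. By~\eqref{eq:H}, there are numbers $\phi_i$ such that, for $i\neq j$,
\begin{equation}
\tW_{i,j}=W_{i,j}\,e^{Z_{i,j}+\phi_i+\phi_j},\qquad Z_{i,j}=\frac2\eps\big(\langle\x_i,\eta_j\rangle+\langle\eta_i,\x_j\rangle+\langle\eta_i,\eta_j\rangle\big). \label{eq:Z}
\end{equation}
A typical $Z_{i,j}$ is of order at most $\delta$, and linearizing the equations for $\phi$ leads, as in~\cite{LCK}, to the matrix $I+W$. Two obstacles arise. Because the diagonal of $K$ is deleted, $I+W$ can be nearly singular. In addition, $\max_{i,j}|Z_{i,j}|$ need not be small when $n$ is unrestricted. We show that removing at most $3N$ points leaves a well-conditioned block. We rescale this block while preserving its row sums, using only averages of the $Z_{i,j}$. The remaining entries have total weight $\mathcal{O}(N)$, and we control them by an entropy inequality that involves no condition number.

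The exponential in Proposition~\ref{prop:size}, including the constant in its exponent, is forced by the estimation problem itself.

\begin{thm}[Lower bound for all estimators]\label{thm:minimax}
Let $n\geq4$, $m\geq CL/\eps_0^2$, and $0<\sigma\leq\eps_0/10$, and let the $\eta_i$ be independent $\mathcal{N}(\mathbf{0},\sigma^2I_m)$ vectors. For every measurable matrix-valued function $\widehat{W}$ of $\tx_1,\ldots,\tx_n$, there are points $\x_1,\ldots,\x_n$ in the unit ball for which
\begin{equation}
\Pr\Big\{\Vert\widehat{W}-W\Vert_F\geq c\,\min\{\sqrt{n},e^{1/\eps}\}\,\frac{\sigma}{\eps}\Big\}\geq\frac17.
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:minimax}. Taking $\sigma^2=C_\eta/m$ here, and $t=3$ in Theorem~\ref{thm:main}, gives the sharp form of~\eqref{eq:LCK}.

\begin{cor}[Minimax rate]\label{cor:minimax}
Fix $C_\eta>0$. Let $\mathcal{R}$ be the infimum of the Frobenius errors that an estimator of $W$ can guarantee with probability $0.9$, over all points in the unit ball and all noise satisfying (SG) with $\Vert\Sigma_i\Vert_2\leq C_\eta/m$. If $n\geq4$ and $m\geq C'L^2/\eps_0^2$, then
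\begin{equation}
\mathcal{R}\asymp\frac{\min\{\sqrt{n},\,e^{1/\eps}\}}{\eps\sqrt{m}},
\end{equation}
and $\tW$ attains this order. Here $C'$ and the implied constants depend only on $C_\eta$.
\end{cor}

As $L\leq2/\eps_0$, the condition on $m$ holds for every $n$ once $m\geq4C'\eps_0^{-4}$. For the particular estimator $\tW$ we also have a lower bound for individual datasets, proved in Appendix~\ref{app:instance}.

\begin{prop}[Lower bound for a given dataset]\label{prop:instance}
Suppose that no point is isolated, that the $\eta_i$ are independent $\mathcal{N}(\mathbf{0},\Sigma_i)$ vectors, and that $L\nu\leq c_0\eps_0/8$. Then, with probability at least $1/500$,
\begin{equation}
\Vert\tW-W\Vert_F\geq\frac1\eps\Big(\sum_{i,j}W_{i,j}^2\Tr\{\Sigma_i\Sigma_j\}\Big)^{1/2}-CL\delta^2\Vert W\Vert_F.
\end{equation}
\end{prop}

For instance, let $\Sigma_i=\sigma_i^2I_m$, with all $m\sigma_i^2$ between two positive constants, and let $m$ exceed a large multiple of $L^2/\eps_0^2$. Then this bound and~\eqref{eq:main} are both of order $\Vert W\Vert_F/(\eps\sqrt{m})$.

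We now return to the hypotheses of~\cite{LCK}. The next theorem contains~\eqref{eq:LCK} as the case of constant $n$.

\begin{thm}[Sharp thresholds under finite variance]\label{thm:FV}
Under (FV), for every $p\in(0,1)$, with probability at least $1-p$,
\begin{equation}
\Vert\tW-W\Vert_F\leq14\min\{\sqrt{n},e^{4/\eps}\}\,\frac{\delta}{\sqrt{p}}\,\exp\Big(\frac{9n\delta}{\sqrt{p}}\Big). \label{eq:FV}
\end{equation}
Furthermore, fix $\eps,C_\eta>0$ and a sequence $n=n(m)\geq3$. Consider all sequences of point sets in the unit ball and of noise distributions satisfying (FV) with $\Vert\Sigma_i\Vert_2\leq C_\eta/m$. As $m\to\infty$:
\begin{enumerate}
\item[(a)] $\Vert\tW-W\Vert_F=\mathcal{O}_p(m^{-1/2})$ for all such sequences if and only if $n=\mathcal{O}(\sqrt{m})$;
\item[(b)] $\Vert\tW-W\Vert_F\to0$ in probability for all such sequences if and only if $n=o(\sqrt{m}\log m)$.
\end{enumerate}
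\end{thm}

The proof is in Appendix~\ref{app:FV}. In the counterexamples the noise is i.i.d., and two rare, large noise vectors happen to point in the same direction.

\begin{remark}[Clipping]\label{rem:clip}
This failure can be prevented by changing the estimator. Let $\tW^{\mathrm{clip}}$ be computed through~\eqref{eq:H} after projecting each $\langle\tx_i,\tx_j\rangle$ onto $[-1,1]$. We show in Appendix~\ref{app:FV} that (FV) alone gives $\E\Vert\tW^{\mathrm{clip}}-W\Vert_F^2\leq96e^{32/\eps}\delta^2$ for every $n$.
\end{remark}

\section{Examples}\label{sec:examples}
\subsection{Example 1: The unit circle and other low-dimensional sets}
Let $\eps\leq1$, and suppose that the points lie in a set that can be covered by $M_0r^{-k}$ balls of radius $r$, for each $0<r\leq1$. Proposition~\ref{prop:size} with $r=\sqrt{\eps}$ gives $N\lesssim M_0\eps^{-k/2}$. Hence, under the conditions of Theorem~\ref{thm:main} with $\Vert\Sigma_i\Vert_2\lesssim1/m$,
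\begin{equation}
\Vert\tW-W\Vert_F\lesssim\sqrt{tM_0}\;\eps^{-1-k/4}\,m^{-1/2}
\end{equation}
with probability at least $1-e^{-t}$. The points may be spread over the set in any way.

For the unit circle the rate is $\eps^{-5/4}m^{-1/2}$, and it is attained. If the points are equally spaced and $n\sqrt{\eps}$ exceeds a large constant, then $\sum_jK_{i,j}\asymp\sum_jK_{i,j}^2\asymp n\sqrt{\eps}$. Therefore no point is isolated and $\Vert W\Vert_F^2\asymp\eps^{-1/2}$. The comment following Proposition~\ref{prop:instance} then provides the matching lower bound.

\subsection{Example 2: Single-cell RNA sequence data}
In the count model of~\cite{LCK}, $\x_i$ is a probability vector over $m$ genes, and $\tx_i$ is the vector of empirical frequencies of $r_i$ independent reads drawn from it, independently across cells. The coordinates of any $\mathbf{v}\in\R^m$ lie in an interval of length $\sqrt2\Vert\mathbf{v}\Vert$, so Hoeffding's lemma gives (SG) with $\Sigma_i=I_m/(2r_i)$. Let $r=\min_ir_i$. When $r\gtrsim m$, which is the regime considered in~\cite{LCK}, we have $\nu\lesssim r^{-1/2}$, and Theorem~\ref{thm:main} applies to any number of cells.

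For fixed $\eps$, the requirement $r\gtrsim m$ can also be dropped. Condition (FV) holds with $\Sigma_i=\diag(\x_i)/r_i$, for which $\nu^2\leq2/r$. Since $\langle\tx_i,\tx_j\rangle\in[0,1]$, clipping has no effect. Remark~\ref{rem:clip} thus gives $\Vert\tW-W\Vert_F=\mathcal{O}_p(r^{-1/2})$, uniformly in the numbers of cells and genes.

\section{Summary and discussion}
Under sub-Gaussian heteroskedastic noise with variance proxy $\mathcal{O}(1/m)$, the doubly-stochastic normalization estimates the clean affinity matrix at the minimax rate, without any knowledge of the noise levels. Its error is governed by the effective size $N$, which remains bounded as points are added. Under finite variance alone, the guaranteed rate is lost beyond $n\asymp\sqrt{m}$, and convergence can fail once $n\asymp\sqrt{m}\log m$. So when $n$ is proportional to $m$, the rate $m^{-1/2}$ holds in the first model, whereas the error need not vanish in the second.

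Two questions remain. First, we have not determined whether the factor $L$ in~\eqref{eq:cond} is necessary. It is not needed for the worst-case upper bound when $n\leq e^{2/\eps}$, because Lemmas~\ref{lem:entropy} and~\ref{lem:moments} below give $\E\Vert\tW-W\Vert_F^2\leq Cn\delta^2$ whenever $\nu\leq c\eps_0$. Second, we do not claim that the exponents $4/\eps$ in~\eqref{eq:FV} and $32/\eps$ in Remark~\ref{rem:clip} are optimal.

\begin{appendices}

\section{Auxiliary lemmas}
We call a matrix \textit{admissible} if it is symmetric, doubly-stochastic, zero on the diagonal, and positive elsewhere. We write $y_+=\max\{y,0\}$, set $Z_{i,i}=0$, and let $\Vert X\Vert_{L^s}=(\E|X|^s)^{1/s}$.

\begin{lem}\label{lem:max}
Let $P_{i,j}=u_iH_{i,j}u_j$ be admissible, where $u_i>0$ and any two off-diagonal entries of $H$ have ratio at most $\kappa$. Then $P_{i,j}\leq3\kappa^2/n$.
\end{lem}
\begin{proof}
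For $i\neq j$, $k\neq j$, and $\ell\neq i$, we have $P_{i,j}P_{k,\ell}\leq\kappa^2P_{i,\ell}P_{k,j}$. Summing over $k\neq j$ and $\ell\neq i$ gives $(n-2)P_{i,j}\leq\kappa^2$, and $n-2\geq n/3$.
\end{proof}

The next lemma starts from an identity for the symmetrized relative entropy that is standard in the stability theory of entropic optimal transport (see~\cite{EN}).

\begin{lem}\label{lem:entropy}
Let $P$ and $P'$ be admissible, with all entries at most $\mu$. If $P'_{i,j}=P_{i,j}e^{U_{i,j}+\phi_i+\phi_j}$ for $i\neq j$, then
\[
\Vert P'-P\Vert_F^2\leq4\mu\sum_{i\neq j}P_{i,j}\,U_{i,j}^2\,e^{2(U_{i,j})_+}.
\]
\end{lem}
\begin{proof}
Let $y_{i,j}=\log(P'_{i,j}/P_{i,j})$. The rows and columns of $P'-P$ sum to zero, so
\[
J:=\sum_{i\neq j}P_{i,j}(e^{y_{i,j}}-1)y_{i,j}=\sum_{i\neq j}P_{i,j}(e^{y_{i,j}}-1)U_{i,j}.
\]
For real $y$ and $u$, we have $(e^y-1)u\leq\frac12(e^y-1)y+(e^{2u}-1)u$. Indeed, both terms on the right are nonnegative, which settles the case $yu\leq0$. If $|u|\leq|y|/2$, the first term suffices. Otherwise $y$ lies between $0$ and $2u$, and the second term suffices. Since $(e^{2u}-1)u\leq2u^2e^{2u_+}$, we obtain $J\leq J/2+2\sum P_{i,j}U_{i,j}^2e^{2(U_{i,j})_+}$. Finally, $(a-b)\log(a/b)\geq(a-b)^2/\mu$ for $a,b\in(0,\mu]$, so $\Vert P'-P\Vert_F^2\leq\mu J$.
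\end{proof}

For a real $n\times n$ matrix $A$ with zero diagonal, define
\[
Z(A)=\sum_{i\neq j}A_{i,j}Z_{i,j},\qquad \Vert A\Vert_*^2=\Vert A\Vert_F^2+\sum_i\Big\Vert\sum_j(A_{i,j}+A_{j,i})\x_j\Big\Vert^2.
\]
The norm $\Vert\cdot\Vert_*$ comes from an inner product. Since $\Vert\x_j\Vert\leq1$,
\begin{equation}
\Vert A\Vert_*^2\leq3\sum_i\Big(\sum_j|A_{i,j}|\Big)^2+2\sum_j\Big(\sum_i|A_{i,j}|\Big)^2. \label{eq:star}
\end{equation}
The following lemma uses the decoupling argument of Rudelson and Vershynin~\cite{RV}, and a Gaussian linearization in the manner of Hsu, Kakade, and Zhang~\cite{HKZ}.

\begin{lem}\label{lem:moments}
Assume (SG).
\begin{enumerate}
\item[(i)] If $|\lambda|\delta\nu\Vert A\Vert_*\leq1/32$, then $\E e^{\lambda Z(A)}\leq\exp(C\lambda^2\delta^2\Vert A\Vert_*^2)$.
\item[(ii)] If $s\geq2$ and $\sqrt{s}\,\nu\leq1/32$, then for every finite family $\{A_k\}$,
\[
\Big\Vert\Big(\sum_kZ(A_k)^2\Big)^{1/2}\Big\Vert_{L^s}\leq C\delta\Big[\Big(\sum_k\Vert A_k\Vert_*^2\Big)^{1/2}+\sqrt{s}\max_{\Vert\theta\Vert=1}\Big\Vert\sum_k\theta_kA_k\Big\Vert_*\Big].
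\]
\end{enumerate}
\end{lem}
\begin{proof}
(i) Write $Z(A)=\frac2\eps(X_1+X_2)$, where
\[
X_1=\sum_i\Big\langle\eta_i,\sum_j(A_{i,j}+A_{j,i})\x_j\Big\rangle,\qquad X_2=\sum_{i\neq j}A_{i,j}\langle\eta_i,\eta_j\rangle.
\]
By (SG), $\E e^{\mu X_1}\leq\exp(\mu^2\nu^2\Vert A\Vert_*^2/2)$ for every real $\mu$.

Next, $X_2$ is the average of $4\sum_{i\in\mathcal{I},j\notin\mathcal{I}}A_{i,j}\langle\eta_i,\eta_j\rangle$ over all subsets $\mathcal{I}\subseteq\{1,\ldots,n\}$. By Jensen's inequality, it suffices to bound the exponential moment for each fixed $\mathcal{I}$. The sum is linear in $\{\eta_i\}_{i\in\mathcal{I}}$, so by (SG) this moment does not decrease if these vectors are replaced by independent $\mathcal{N}(\mathbf{0},\Sigma_i)$ vectors. The same then applies to $\{\eta_j\}_{j\notin\mathcal{I}}$. We arrive at $\E\exp(4\mu\,\zeta^TB\zeta')$, where $\zeta,\zeta'$ are independent standard Gaussian vectors and $B$ has blocks $A_{i,j}\Sigma_i^{1/2}\Sigma_j^{1/2}$. Here $\Vert B\Vert_F\leq\nu\Vert A\Vert_F$, because $\Tr\{\Sigma_i\Sigma_j\}\leq\nu^2$, and $\Vert B\Vert_2\leq\nu^2\Vert A\Vert_F$. If $4|\mu|\nu^2\Vert A\Vert_F\leq1/2$, then in terms of the singular values $s_k(B)$,
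\[
\E\exp(4\mu\,\zeta^TB\zeta')=\prod_k\big(1-16\mu^2s_k(B)^2\big)^{-1/2}\leq\exp(16\mu^2\nu^2\Vert A\Vert_F^2).
\]
The Cauchy--Schwarz inequality, with $\mu=4\lambda/\eps$, gives (i).

(ii) Apply (i) with $\lambda=\pm\sqrt{s}/(\delta\Vert A\Vert_*)$ and use $|y|^s\leq s^s(e^y+e^{-y})$. This yields $\Vert Z(A)\Vert_{L^s}\leq C\sqrt{s}\,\delta\Vert A\Vert_*$ for every $A$. Let $\zeta$ be a standard Gaussian vector independent of the noise. For any fixed vector $\mathbf{z}$ we have $\Vert\langle\zeta,\mathbf{z}\rangle\Vert_{L^s}\geq c\sqrt{s}\Vert\mathbf{z}\Vert$. Integrating in the two possible orders,
\[
c\sqrt{s}\,\Big\Vert\Big(\sum_kZ(A_k)^2\Big)^{1/2}\Big\Vert_{L^s}\leq\Big\Vert Z\Big(\sum_k\zeta_kA_k\Big)\Big\Vert_{L^s}\leq C\sqrt{s}\,\delta\,\Vert F(\zeta)\Vert_{L^s},
\]
where $F(\zeta)=\Vert\sum_k\zeta_kA_k\Vert_*$. We have $\E F^2=\sum_k\Vert A_k\Vert_*^2$, and $F$ is Lipschitz with constant $\Lambda=\max_{\Vert\theta\Vert=1}F(\theta)$. Gaussian concentration gives $\Vert F\Vert_{L^s}\leq\E F+C\sqrt{s}\,\Lambda$, which proves (ii).
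\end{proof}

\section{Proof of Proposition~\ref{prop:size}}\label{app:size}
Let $w_i=d_i^2/(1+d_i^2)$. We first show that
\begin{equation}
\sum_iw_i\,e^{-2\Vert\x_i-\mathbf{z}\Vert^2/\eps}\leq1\qquad\text{for every }\mathbf{z}\in\R^m. \label{eq:packing}
\end{equation}
Translating the points does not change $\mathbf{d}$, and this step does not use $\Vert\x_i\Vert\leq1$, so we may take $\mathbf{z}=\mathbf{0}$. By the Schur product theorem and the exponential series, the matrix with entries $e^{2\langle\x_i,\x_j\rangle/\eps}-1$, diagonal included, is positive semidefinite. With $\mathbf{u}$ from~\eqref{eq:H}, it follows that
\begin{equation}
W+\diag(\mathbf{d})^2\succeq\mathbf{u}\mathbf{u}^T\succeq0. \label{eq:psd}
\end{equation}
As $W\preceq I$, we get $I+\diag(\mathbf{d})^2\succeq\mathbf{u}\mathbf{u}^T$. Evaluating both sides on the vector with entries $u_i/(1+d_i^2)$ shows that $y=\sum_iu_i^2/(1+d_i^2)$ satisfies $y\geq y^2$. This is~\eqref{eq:packing}. Applying it at the centers of the $M$ balls gives $\sum_iw_i\leq Me^{2r^2/\eps}$.

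Let $S_0=\{i:d_i^2>1/8\}$. The rows and columns indexed by $S_0$ contribute at most $2|S_0|$ to $\Vert W\Vert_F^2$. The other entries contribute at most $\Vert B\Vert_F^2$, where $B$ is the principal submatrix of $W+\diag(\mathbf{d})^2$ on the complement of $S_0$. Since $0\preceq B\preceq\frac98I$, we have $\Vert B\Vert_F^2\leq\frac98\Tr B\leq2\sum_{i\notin S_0}w_i$. Also, $w_i>1/9$ on $S_0$. Hence
\[
N\leq3|S_0|+2\sum_{i\notin S_0}w_i\leq27\sum_iw_i\leq27Me^{2r^2/\eps}.
\]
The last claim follows from the choices $(M,r)=(n,0)$ and $(M,r)=(1,1)$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We may assume that $\nu>0$. Set $q=8(L+t)$, so that~\eqref{eq:cond} gives
\begin{equation}
q\delta\leq8c_0,\qquad q\nu\leq8c_0. \label{eq:q}
\end{equation}
The constants below do not depend on $c_0$, provided it is small enough.

\subsection{A well-conditioned block}
Start from $S=S_0=\{i:d_i^2>1/8\}$. As long as some $i\notin S$ has $\sum_{j\in S}W_{i,j}>3/4$, add it to $S$. The cut weight $\sum_{i\notin S,j\in S}W_{i,j}$ is initially at most $|S_0|$, and each addition decreases it by more than $3/4-1/4=1/2$. So the process ends with $|S|\leq3|S_0|$.

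Let $D$ be the complement of the final set $S$. If $D$ is empty, go directly to Section~\ref{sec:rest}, with $\mathcal{E}$ the whole probability space and $\beta=0$. Otherwise, for $i,j\in D$, define
\[
b_i=\sum_{j\in D}W_{i,j}\in[1/4,1],\qquad Q_{i,j}=W_{i,j}/b_i.
\]
Until Section~\ref{sec:rest}, all indices range over $D$. The matrix $Q$ is row-stochastic, and its column sums are at most $4$. Lemma~\ref{lem:max} with $\kappa=e^{4/\eps}$ gives $nW_{i,j}\leq\min\{n,3e^{8/\eps}\}\leq3e^{8(L-1)}$, and therefore
\begin{equation}
Q_{i,j}\leq e^{8L}/n. \label{eq:Qmax}
\end{equation}

The next lemma draws on three known ideas. Positive definiteness up to a small diagonal was used to compare scaling factors in~\cite{CL}. The series in the proof is the linearization of the averaged Sinkhorn iteration studied in~\cite{WR}. Passing from a spectral bound to a maximum-norm bound at logarithmic cost appears in~\cite{KLR}.

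\begin{lem}\label{lem:G}
The matrix $G=(I+Q)^{-1}$ exists, $\Vert G\Vert_2\leq4$, and $\sum_j|G_{i,j}|\leq CL$ for all $i$.
\end{lem}
\begin{proof}
Let $W_D$ be the $D\times D$ block of $W$. By~\eqref{eq:psd}, $W_D\succeq-\frac18I\succeq-\frac12\diag(\mathbf{b})$. Thus the symmetric matrix $\diag(\mathbf{b})^{-1/2}W_D\diag(\mathbf{b})^{-1/2}$ has all eigenvalues at least $-1/2$. It is similar to $Q$ through $\diag(\mathbf{b})^{1/2}$, whose condition number is at most $2$, and so its eigenvalues are also at most $1$. Consequently $\Vert G\Vert_2\leq4$, and $T=(I-Q)/2$ satisfies $\Vert T^k\Vert_2\leq2(3/4)^k$. Hence $G=\frac12\sum_{k\geq0}T^k$, and
\[
G=I-QG=I-\frac12\sum_{k\geq0}QT^k.
\]
The rows of $Q$ and $T$ have $\ell_1$ norm at most $1$, so the same holds for $QT^k$. By~\eqref{eq:Qmax}, each row of $Q$ has $\ell_2$ norm at most $e^{4L}/\sqrt{n}$. Therefore each row of $QT^k$ also has $\ell_1$ norm at most $2e^{4L}(3/4)^k$. Finally, $\sum_k\min\{1,2e^{4L}(3/4)^k\}\leq CL$.
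\end{proof}

We will construct, with high probability, a vector $\mathbf{a}\in\R^D$ such that
\begin{equation}
\sum_jQ_{i,j}\,e^{Z_{i,j}+a_i+a_j}=1\qquad\text{for all }i\in D. \label{eq:block}
\end{equation}

\subsection{The linearized solution and its residual}
Let $\psi(y)=e^y-1-y$, and define
\begin{equation}
\bar{z}_i=\sum_jQ_{i,j}Z_{i,j},\qquad \mathbf{g}=-G\bar{\mathbf{z}},\qquad Y_{i,j}=Z_{i,j}+g_j,\qquad \xi_i=\frac12\sum_jQ_{i,j}\,\psi(2Y_{i,j})\geq0. \label{eq:g}
\end{equation}
The vector $\mathbf{g}$ solves the linearization of~\eqref{eq:block}, and $\xi$ will bound what the linearization leaves out.

Treat the $Z_{i,j}$, for ordered pairs $i\neq j$, as formal variables. Each linear expression in them is then $Z(A)$ for a definite matrix $A$, and we call $\Vert A\Vert_*$ its \textit{size}. By~\eqref{eq:star}, each $Z_{i,j}$ has size at most $\sqrt5$. Let $\mathbf{v}$ be the vector with entries $\sqrt{Q_{i,j}}Z_{i,j}$, indexed by $D\times D$. By~\eqref{eq:star}, the Cauchy--Schwarz inequality, and the bounds on the row and column sums of $Q$, the expression $\langle\theta,\mathbf{v}\rangle$ has size at most $\sqrt{11}\Vert\theta\Vert$. The vectors $\bar{\mathbf{z}}$, $\mathbf{g}$, and $(\sqrt{Q_{i,j}}Y_{i,j})_{i,j}$ are images of $\mathbf{v}$ under linear maps of norm at most $1$, $4$, and $1+2\cdot4$, respectively. Therefore,
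\begin{equation}
g_i\text{ and }Y_{i,j}\text{ have size at most }C,\qquad \sum_{i,j}\theta_{i,j}\sqrt{Q_{i,j}}\,Y_{i,j}\text{ has size at most }C\Vert\theta\Vert. \label{eq:sizes}
\end{equation}
By Lemma~\ref{lem:moments} and~\eqref{eq:q}, every expression $X$ of size at most $C$ satisfies
\begin{equation}
\Vert X\Vert_{L^s}\leq C\sqrt{s}\,\delta,\qquad \Vert e^{|X|}\Vert_{L^s}\leq C,\qquad 2\leq s\leq8q. \label{eq:single}
\end{equation}

\begin{lem}\label{lem:xi}
Let $f_i=\sum_j|G_{i,j}|(\xi_j+\delta^2)$. Then $\Vert\xi_i\Vert_{L^q}\leq Cq\delta^2$ and $\Vert f_i\Vert_{L^q}\leq Cq\delta^2$ for all $i$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:G}, it suffices to show that $\Vert\sum_j\gamma_j\xi_j\Vert_{L^q}\leq Cq\delta^2$ for any weights $\gamma_j\in[0,4]$ with $\sum_j\gamma_j\leq CL$. We have $\psi(y)\leq y^2$ for $y\leq1$, and hence $\psi(y)\leq y^2+y^4e^{|y|}$ for all $y$. Thus
\[
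\sum_j\gamma_j\xi_j\leq2\sum_{j,k}\gamma_jQ_{j,k}Y_{j,k}^2+8\sum_{j,k}\gamma_jQ_{j,k}Y_{j,k}^4e^{2|Y_{j,k}|}.
\]
For the first sum, apply Lemma~\ref{lem:moments}(ii) with $s=2q$ to the family $\{\sqrt{\gamma_jQ_{j,k}}\,Y_{j,k}\}$. By~\eqref{eq:sizes}, the squared sizes add up to at most $CL$, and every combination with $\Vert\theta\Vert=1$ has size at most $C$. So the first sum has $L^q$ norm at most $C(L+q)\delta^2$. For the second sum, \eqref{eq:single} and~\eqref{eq:q} give
\[
\big\Vert Y_{j,k}^4e^{2|Y_{j,k}|}\big\Vert_{L^q}\leq\Vert Y_{j,k}\Vert_{L^{8q}}^4\big\Vert e^{|Y_{j,k}|}\big\Vert_{L^{4q}}^2\leq Cq^2\delta^4\leq C\delta^2,
\]
so its $L^q$ norm is at most $CL\delta^2$. Since $L\leq q$, the lemma follows.
\end{proof}

By Lemma~\ref{lem:xi} and Markov's inequality, there is an event $\mathcal{E}$ of probability at least $1-e^{-q}$ on which $(\frac1n\sum_jf_j^q)^{1/q}\leq Cq\delta^2$. On $\mathcal{E}$, Jensen's inequality and~\eqref{eq:Qmax} give, for all $i$ simultaneously,
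\begin{equation}
\sum_jQ_{i,j}f_j\leq\Big(\sum_jQ_{i,j}f_j^2\Big)^{1/2}\leq e^{8L/q}\Big(\frac1n\sum_jf_j^q\Big)^{1/q}\leq C_1q\delta^2=:\beta, \label{eq:beta}
\end{equation}
where $C_1\geq1$ is universal. This estimate takes the place of a union bound over the points. By~\eqref{eq:q}, we may fix $c_0$ so small that $\delta^2\leq\beta\leq\delta/2\leq1/2$.

\subsection{Rescaling the block}
\begin{lem}\label{lem:fixed}
On $\mathcal{E}$, equation~\eqref{eq:block} has a solution $\mathbf{a}=\mathbf{g}+\mathbf{h}$ with $-\xi_i-2\beta\leq h_i\leq\beta$ for all $i$.
\end{lem}
\begin{proof}
Let $\rho$ belong to the box $\mathcal{B}=\prod_i[0,\xi_i+\delta^2]$, and put $\mathbf{h}=-G\rho$. Then $|h_i|\leq f_i$ and $\mathbf{h}=-\rho-Q\mathbf{h}$. By~\eqref{eq:beta}, $|(Q\mathbf{h})_i|\leq\beta$, so $-\xi_i-2\beta\leq h_i\leq\beta$. Define
\[
\Phi_i(\rho)=\log\Big(\sum_jQ_{i,j}e^{Y_{i,j}+h_j}\Big)-\sum_jQ_{i,j}(Y_{i,j}+h_j).
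\]
Jensen's inequality gives $\Phi_i(\rho)\geq0$. For an upper bound we use, in turn, $\log y\leq y-1$, the convexity of $\psi$, and $\psi(2h_j)\leq4h_j^2$, which holds because $2h_j\leq1$:
\[
\Phi_i(\rho)\leq\sum_jQ_{i,j}\psi(Y_{i,j}+h_j)\leq\xi_i+\frac12\sum_jQ_{i,j}\psi(2h_j)\leq\xi_i+2\sum_jQ_{i,j}f_j^2\leq\xi_i+2\beta^2\leq\xi_i+\delta^2.
\]
So $\Phi$ maps $\mathcal{B}$ continuously into itself, and by Brouwer's theorem it has a fixed point $\rho$. For the corresponding $\mathbf{a}=\mathbf{g}+\mathbf{h}$ we have $(I+Q)\mathbf{a}=-\bar{\mathbf{z}}-\rho$. Hence
\[
\log\Big(\sum_jQ_{i,j}e^{Z_{i,j}+a_j}\Big)=\rho_i+\bar{z}_i+(Q\mathbf{a})_i=-a_i. \qedhere
\]
\end{proof}

\subsection{The remaining entries}\label{sec:rest}
Indices now range over $\{1,\ldots,n\}$. Extend $\mathbf{a}$, $\mathbf{g}$, $\mathbf{h}$, and $\xi$ by zero on $S$. For $i\neq j$, let
\begin{equation}
V_{i,j}=Z_{i,j}+g_i+g_j,\qquad \Theta_{i,j}=\big(|V_{i,j}|+\xi_i+\xi_j+4\beta\big)\,e^{|V_{i,j}|+1}. \label{eq:V}
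\end{equation}
Each $V_{i,j}$ has size at most $C$. Since $8t\leq q$, the Cauchy--Schwarz inequality, \eqref{eq:single}, and Lemma~\ref{lem:xi} give
\begin{equation}
\Vert\Theta_{i,j}\Vert_{L^{4t}}\leq C(\sqrt{t}\,\delta+q\delta^2)\leq C\sqrt{t}\,\delta. \label{eq:Theta}
\end{equation}

We work on $\mathcal{E}$, and put $U_{i,j}=Z_{i,j}+a_i+a_j=V_{i,j}+h_i+h_j$. By Lemma~\ref{lem:fixed},
\[
|e^{U_{i,j}}-1|\leq|U_{i,j}|\,e^{(U_{i,j})_+}\leq\Theta_{i,j}.
\]
Let $W'$ have zero diagonal, with off-diagonal entries $W_{i,j}e^{U_{i,j}}$ on $D\times D$ and $W_{i,j}$ elsewhere. By~\eqref{eq:block}, the $D\times D$ blocks of $W'$ and $W$ have the same row sums, so $W'$ is admissible. By~\eqref{eq:Z},
\[
\tW_{i,j}=W'_{i,j}\exp\big(U'_{i,j}+(\phi_i-a_i)+(\phi_j-a_j)\big),
\]
where $U'_{i,j}=0$ on $D\times D$ and $U'_{i,j}=U_{i,j}$ elsewhere. Lemma~\ref{lem:entropy} with $\mu=1$ therefore yields
\begin{equation}
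\Vert\tW-W\Vert_F^2\leq2\Vert W'-W\Vert_F^2+2\Vert\tW-W'\Vert_F^2\leq2\sum_{(i,j)\in D\times D}W_{i,j}^2\Theta_{i,j}^2+8\sum_{(i,j)\notin D\times D}W_{i,j}\Theta_{i,j}^2, \label{eq:final}
\end{equation}
where the sums omit $i=j$. The coefficients of the $\Theta_{i,j}^2$ are deterministic, and they add up to at most $2\Vert W\Vert_F^2+16|S|\leq48N$. By Minkowski's inequality and~\eqref{eq:Theta}, the right-hand side of~\eqref{eq:final} has $L^{2t}$ norm at most $CtN\delta^2$. It exceeds $e$ times this value with probability at most $e^{-2t}$. Since $e^{-q}+e^{-2t}\leq e^{-t}$, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}
We use Assouad's method (see~\cite[Chapter 2]{Tsybakov}). Suppose that we have datasets indexed by $\omega\in\{0,1\}^J$, with affinity matrices $W^\omega$, such that flipping one bit moves $(\x_1,\ldots,\x_n)\in\R^{nm}$ by at most $\sigma/\sqrt2$, and
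\begin{equation}
\Vert W^\omega-W^{\omega'}\Vert_F^2\geq\Delta^2\,\Vert\omega-\omega'\Vert_1\qquad\text{for all }\omega,\omega'. \label{eq:sep}
\end{equation}
Draw $\omega$ uniformly, and let $\widehat{\omega}$ minimize $\Vert\widehat{W}-W^{\widehat{\omega}}\Vert_F$. Then $\Vert\widehat{W}-W^\omega\Vert_F\geq\frac12\Delta\Vert\widehat{\omega}-\omega\Vert_1^{1/2}$. For two strings that differ in one bit, the laws of the observations have Kullback--Leibler divergence at most $1/4$. By Pinsker's inequality their total variation distance is at most $1/2$, so each bit of $\widehat{\omega}$ is wrong with probability at least $1/4$. As $\Vert\widehat{\omega}-\omega\Vert_1\leq J$, it follows that $\Vert\widehat{\omega}-\omega\Vert_1\geq J/8$ with probability at least $1/7$. The same then holds for some fixed $\omega$. It remains to construct a family with
\begin{equation}
J\Delta^2\gtrsim k\sigma^2/\eps^2,\qquad\text{where}\quad k=\min\{\lfloor n/4\rfloor,\lceil e^{2/\eps}\rceil\}\asymp\min\{n,e^{2/\eps}\}. \label{eq:goal}
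\end{equation}

Split the indices into $k$ \textit{cells} whose sizes differ by at most one. Each cell has at least $4$ elements, and its size is of order $n/k$. Define $\alpha\geq0$ by $\alpha^2=\min\{1,\frac\eps2\log k\}$, so that $k/2\leq e^{2\alpha^2/\eps}\leq k$.

\begin{lem}\label{lem:cells}
Suppose that, for $i\neq j$, the inner product $\langle\x_i,\x_j\rangle$ is within $\eps$ of $\alpha^2$ if $i$ and $j$ share a cell, and within $\eps$ of $0$ otherwise. Then $W_{i,j}\asymp k/n$ in the first case and $W_{i,j}\asymp1/n$ in the second.
\end{lem}
\begin{proof}
In~\eqref{eq:H} we have $H_{i,j}\asymp k$ and $H_{i,j}\asymp1$, respectively, so it suffices to show that $u_i\asymp n^{-1/2}$. If $i$ and $j$ share a cell, then
\[
u_i\sum_{\ell\neq i,j}H_{i,\ell}u_\ell=1-W_{i,j}=u_j\sum_{\ell\neq i,j}H_{j,\ell}u_\ell,
\]
and so $u_i\asymp u_j$. Summing row $i$ of $W$ over its own cell now gives $nu_i^2\lesssim1$. The row sums of $H$ are $\lesssim n$, so the full row sum gives $1=u_i\sum_\ell H_{i,\ell}u_\ell\lesssim u_i\sqrt{n}$.
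\end{proof}

There exist $8k$ unit vectors in $\R^m$ whose pairwise inner products are at most $\eps_0/10$ in absolute value. Indeed, by Hoeffding's inequality, independent uniform vectors in $\{\pm m^{-1/2}\}^m$ violate this with probability at most $(8k)^2e^{-m\eps_0^2/200}$. This is less than $1$, since $\log(8k)\lesssim L$ and $m\geq CL/\eps_0^2$. Assign one of these vectors, $\mathbf{v}_\gamma$, to each cell $\gamma$, and put $s=\sigma/2\leq\eps_0/20$.

\paragraph{Case 1: $\lfloor n/4\rfloor\leq e^{1/\eps}$.}
Here $k=\lfloor n/4\rfloor$, $n\leq7k$, and $\alpha^2\leq1/2$. Assign a further one of the vectors, $\mathbf{w}_\ell$, to each index $\ell$, and let $\x_\ell=\alpha\mathbf{v}_\gamma+\frac12\mathbf{w}_\ell$ for $\ell$ in cell $\gamma$. In each cell $\gamma$, choose distinct indices $i,i',j,j'$ and add $\omega_\gamma s\mathbf{w}_j$ to $\x_i$. Thus $J=k$. All norms are at most $0.91+s<1$, and the hypothesis of Lemma~\ref{lem:cells} holds. By~\eqref{eq:H},
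\[
\log\frac{W^\omega_{i,j}W^\omega_{i',j'}}{W^\omega_{i,j'}W^\omega_{i',j}}=\frac2\eps\langle\x_i-\x_{i'},\x_j-\x_{j'}\rangle.
\]
The right-hand side depends on $\omega$ only through $\omega_\gamma$, and flipping this bit changes it by $\frac{s}{\eps}\langle\mathbf{w}_j,\mathbf{w}_j-\mathbf{w}_{j'}\rangle\geq0.9s/\eps$. The four entries on the left are $\gtrsim1$ by Lemma~\ref{lem:cells}. So if $\omega_\gamma\neq\omega'_\gamma$, one of them differs between $W^\omega$ and $W^{\omega'}$ by $\gtrsim\sigma/\eps$. This gives~\eqref{eq:sep} and~\eqref{eq:goal}.

\paragraph{Case 2: $\lfloor n/4\rfloor>e^{1/\eps}$.}
Here $k\geq2$ and $\alpha^2\geq1/2$. In a cell of size $n_\gamma$, choose $\lfloor n_\gamma/4\rfloor$ disjoint pairs of indices. At least half of each cell is unpaired, and the total number of pairs is $J\geq n/7$. Place all points of cell $\gamma$ at $\alpha\mathbf{v}_\gamma$, except that one member of each pair, selected by the bit of that pair, is placed at $(\alpha-s)\mathbf{v}_\gamma$. The hypothesis of Lemma~\ref{lem:cells} holds again.

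Changing $\omega$ only exchanges points within pairs. By Lemma~\ref{lem:unique}, $W^\omega$ is obtained from $W:=W^{\mathbf{0}}$ by the same exchanges of rows and columns. Fix a pair $\{i,i'\}$ in cell $\gamma$, labeled so that $\x_i-\x_{i'}=s\mathbf{v}_\gamma$ when $\omega=\mathbf{0}$, and fix an unpaired $j$ in that cell. Then $W^\omega_{i,j}$ equals $W_{i,j}$ or $W_{i',j}$, according to the bit of the pair.

To compare these two values, take $\omega=\mathbf{0}$, and for $\ell\neq i,i'$ let
\[
\tau_\ell=\frac{2s}{\eps}\langle\mathbf{v}_\gamma,\x_\ell\rangle,\qquad \pi_\ell=\frac{W_{i',\ell}}{1-W_{i,i'}}.
\]
By~\eqref{eq:H}, $W_{i,\ell}=(u_i/u_{i'})e^{\tau_\ell}W_{i',\ell}$. Rows $i$ and $i'$ have the same sum over $\ell\neq i,i'$, so $u_{i'}/u_i=\sum_\ell\pi_\ell e^{\tau_\ell}$. Therefore
\[
1-\frac{W_{i',j}}{W_{i,j}}=\sum_{\ell\neq i,i'}\pi_\ell\,\big(1-e^{\tau_\ell-\tau_j}\big).
\]
We have $\tau_j=\alpha\sigma/\eps\leq1$ and $\tau_\ell\leq\tau_j$ for all $\ell$, so every term is nonnegative. At least $n/3$ indices $\ell$ lie outside cell $\gamma$. For these, $\tau_\ell\leq\tau_j/10$, and $\pi_\ell\gtrsim1/n$ by Lemma~\ref{lem:cells}. The sum is thus $\gtrsim\sigma/\eps$, and $W_{i,j}-W_{i',j}\gtrsim(k/n)\sigma/\eps$. Adding the squares over the $\gtrsim n/k$ unpaired indices $j$ of the cell gives~\eqref{eq:sep} with $\Delta^2\gtrsim(k/n)\sigma^2/\eps^2$. This implies~\eqref{eq:goal}. \qed

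\section{Proof of Proposition~\ref{prop:instance}}\label{app:instance}
We use Appendix~\ref{app:main} with $t=7$, for which~\eqref{eq:cond} holds and $q\leq CL$. Now $S$ is empty and $Q=W$. On $\mathcal{E}$, Lemma~\ref{lem:unique} gives $\tW=W'$, and
\[
|e^{U_{i,j}}-1-V_{i,j}|\leq\psi(U_{i,j})+|h_i|+|h_j|\leq\Theta_{i,j}^2+\xi_i+\xi_j+4\beta.
\]
By~\eqref{eq:Theta} and Lemma~\ref{lem:xi}, the right-hand side has $L^{2t}$ norm at most $CL\delta^2$. Let $F=\sum_{i\neq j}W_{i,j}^2V_{i,j}^2$. The inequalities of Minkowski and Markov show that, with probability at least $1-e^{-7}$,
\begin{equation}
\Vert\tW-W\Vert_F\geq\sqrt{F}-CL\delta^2\Vert W\Vert_F. \label{eq:remainder}
\end{equation}

As no point is isolated, $W_{i,j}\leq d_id_j\leq1/8$, and $\Vert G\Vert_2\leq8/7$ by~\eqref{eq:psd}. In terms of the standard basis, $\bar{\mathbf{z}}=\sum_{k<\ell}W_{k,\ell}Z_{k,\ell}(\mathbf{e}_k+\mathbf{e}_\ell)$. So the coefficient of $\langle\eta_i,\eta_j\rangle$ in $V_{i,j}$ is
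\[
\frac2\eps\Big(1-W_{i,j}(\mathbf{e}_i+\mathbf{e}_j)^TG(\mathbf{e}_i+\mathbf{e}_j)\Big)\geq\frac{10}{7\eps}.
\]
The variable $\langle\eta_i,\eta_j\rangle$ has variance $\Tr\{\Sigma_i\Sigma_j\}$. It is uncorrelated with the inner products of all other pairs of distinct noise vectors, and with all terms that are linear in the noise. Hence $\E F\geq2\eps^{-2}\sum_{i,j}W_{i,j}^2\Tr\{\Sigma_i\Sigma_j\}$.

A polynomial $X$ of degree at most two in Gaussian variables satisfies $\Vert X\Vert_{L^4}\leq3\Vert X\Vert_{L^2}$ (see~\cite[Chapter 5]{Janson}). Applying this to each $V_{i,j}$ gives $\Vert F\Vert_{L^2}\leq9\,\E F$. By the Paley--Zygmund inequality, $F\geq\frac12\E F$ with probability at least $1/324$. We conclude by~\eqref{eq:remainder}, since $1/324-e^{-7}>1/500$. \qed

\section{Proof of Theorem~\ref{thm:FV} and Remark~\ref{rem:clip}}\label{app:FV}
\paragraph{Upper bounds.}
Let $z=\max_{i\neq j}|Z_{i,j}|$. Lemma~\ref{lem:max} with $\kappa=e^{4/\eps+2z}$ shows that the entries of $W$ and $\tW$ are at most $3e^{4z}\min\{n,e^{8/\eps}\}/n$. Lemma~\ref{lem:entropy} then gives the deterministic inequality
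\begin{equation}
\Vert\tW-W\Vert_F^2\leq12\,e^{6z}\min\{n,e^{8/\eps}\}\cdot\frac1n\sum_{i\neq j}W_{i,j}Z_{i,j}^2. \label{eq:det}
\end{equation}
Under (FV), the three terms of $Z_{i,j}$ are uncorrelated, so
\[
\E Z_{i,j}^2\leq\frac4{\eps^2}\big(\Vert\Sigma_i\Vert_2+\Vert\Sigma_j\Vert_2+\Tr\{\Sigma_i\Sigma_j\}\big)\leq8\delta^2.
\]
By Markov's inequality, each of the bounds
\[
\frac1n\sum_{i\neq j}W_{i,j}Z_{i,j}^2\leq\frac{16\delta^2}{p},\qquad z^2\leq\sum_{i<j}Z_{i,j}^2\leq\frac{8n^2\delta^2}{p}
\]
fails with probability at most $p/2$. Substituting them into~\eqref{eq:det} proves~\eqref{eq:FV}.

In the setting of (a) and (b), $\delta=\mathcal{O}(m^{-1/2})$. For each fixed $p$, the right-hand side of~\eqref{eq:FV} is $\mathcal{O}(m^{-1/2})$ if $n=\mathcal{O}(\sqrt{m})$, and at most $m^{-1/2+o(1)}$ if $n=o(\sqrt{m}\log m)$. This proves sufficiency in both parts.

For Remark~\ref{rem:clip}, note that $\langle\x_i,\x_j\rangle\in[-1,1]$. Clipping therefore replaces $Z_{i,j}$ by a number of absolute value at most $\min\{|Z_{i,j}|,4/\eps\}$. Inequality~\eqref{eq:det} applies to the clipped matrix with $z\leq4/\eps$, and taking expectations gives the claim.

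\paragraph{Lower bounds.}
If either condition on $n$ fails, we may pass to a subsequence along which $n/\sqrt{m}\to\infty$. Let all $\x_i=\mathbf{0}$, so that $W_{i,j}=1/(n-1)$ for $i\neq j$. Fix $\theta>0$ and put $\pi=\theta\sqrt{m}/n$, which is eventually less than $1$. Independently for each $i$, let $\eta_i=\mathbf{0}$ with probability $1-\pi$, and otherwise let $\eta_i$ be uniform on the $2m$ vectors $\pm\sqrt{C_\eta/\pi}\,\mathbf{e}_\ell$. The noise has mean zero and covariance $C_\eta I_m/m$.

Let $\mathcal{A}$ be the event that two of the nonzero noise vectors are equal, while each of the others is alone on its coordinate axis. If there are $k$ nonzero vectors, $\mathcal{A}$ has conditional probability
\[
\frac1{2m}\binom{k}{2}\prod_{\ell=1}^{k-2}\Big(1-\frac{\ell}{m}\Big).
\]
Since $k/\sqrt{m}\to\theta$ in probability, $\Pr\{\mathcal{A}\}\to\frac14\theta^2e^{-\theta^2/2}>0$.

On $\mathcal{A}$, one pair $\{i,j\}$ has $Z_{i,j}=z=2C_\eta n/(\eps\theta\sqrt{m})$, and $Z$ vanishes on all other pairs. Let $w=\tW_{i,j}$, and let $\ell,\ell'$ be distinct indices outside $\{i,j\}$. By symmetry and Lemma~\ref{lem:unique}, we have $\tW_{i,\ell}=\tW_{j,\ell'}=(1-w)/(n-2)$ and $\tW_{\ell,\ell'}\leq1/(n-3)$. By~\eqref{eq:Z}, $w\tW_{\ell,\ell'}=e^z\tW_{i,\ell}\tW_{j,\ell'}$. Hence, for $n\geq4$,
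\[
w\geq e^z(1-w)^2\frac{n-3}{(n-2)^2}\geq\frac{e^z(1-w)^2}{n}.
\]
It follows that, on $\mathcal{A}$,
\begin{equation}
\Vert\tW-W\Vert_F\geq\min\Big\{\frac12,\frac{e^z}{4n}\Big\}-\frac1{n-1}. \label{eq:spike}
\end{equation}
With $\theta=1$, the right-hand side of~\eqref{eq:spike} multiplied by $\sqrt{m}$ tends to infinity, because $n/\sqrt{m}\to\infty$. This proves necessity in (a).

If $n$ is not $o(\sqrt{m}\log m)$, choose the subsequence so that $n\geq b\sqrt{m}\log m$ for some $b>0$. The function $y/\log y$ increases for $y\geq e$, so $n/\log n\geq b\sqrt{m}$ for large $m$. The choice $\theta=2bC_\eta/\eps$ then gives $z\geq\log n$, and the right-hand side of~\eqref{eq:spike} is at least $1/4-o(1)$. This proves necessity in (b). \qed

\end{appendices}

\end{document}
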